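# A Sharp Threshold for the Stabilization of Undamped Beams and Rods by Linear Quadratic Gaussian Compensators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the infinite dimensional Linear Quadratic Gaussian (LQG) compensator of an undamped structure drives its energy to zero. We assume a bounded number of modes per unit frequency, that every mode is controllable and observable, and growth bounds that allow boundary actuators and sensors. The state weight and the noise covariance decay with frequency like $\omega^{-r}$ and $\omega^{-r'}$, where $r,r'>1$. Then the regulator and the Kalman filter are always strongly stable, but their combination need not be. For one actuator and one sensor whose modal coefficients are bounded above and below, we give a necessary and sufficient condition for its stability. For a bending and twisting beam with root actuators and tip sensors, LQG is stabilizing for all weights of these orders if and only if $r\le2$. When $r>2$ the energy of a generic motion of the beam is unbounded unless a certain scalar vanishes, although every closed loop pole is in the open left half plane. Without the bound on the density of modes, the regulator itself can be unstable.

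## I. Introduction

A slender wing has very little structural damping, so it is natural to design its controller on a model that has none. Krener [13] does this for the bending and twisting beam of Bisplinghoff, Ashley and Halfman [5]. He places two actuators at the root and two velocity sensors at the tip, and he joins a Linear Quadratic Regulator (LQR) to a Kalman filter. To make his series converge he takes modal weights that decay rapidly. For the uncoupled beam they decay faster than $\omega^{-4}$ in bending and $\omega^{-6}$ in torsion. He then appeals to the separation principle, which says that a stable regulator and a stable filter make a stable closed loop.

The principle is valid when stability means exponential stability, which is the setting of the standard infinite dimensional theory [7], [10]. But compact feedback cannot make an undamped structure exponentially stable [9], and the poles in [13] approach the imaginary axis. One can only hope for strong stability, meaning that the energy of each motion tends to zero.

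Strong stabilization by collocated feedback is well understood through the work of Benchimol [4], Oostveen [15] and Curtain and Weiss [6]. It is also known that a triangular coupling of strongly stable systems need not be stable. Paunonen [16] gave sufficient conditions for the stability of such couplings, and Fkirine and Paunonen [8] have recently constructed observer based controllers for boundary control systems. We know of no result that decides the question for the LQG design itself.

We do so under assumptions (A1)–(A3) of Section II, for a state weight of order $r>1$ and a noise covariance of order $r'>1$. Let $K$ be the regulator gain, $H$ the filter gain and $A$ the open loop generator.

1. The regulator and the filter are always strongly stable. No gap between the frequencies is needed (Theorem 2).
2. If $r\le2$, the regulator can be combined with any strongly stable observer of bounded gain (Theorem 4).
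3. Suppose there is one actuator and one sensor, with modal coefficients bounded above and below. Then the LQG closed loop is strongly stable if and only if $KA^jH=0$ for all integers $0\le j<\frac12\min(r,r')-1$ (Theorem 6).
4. For the beam of [13], with any physical parameters, LQG is stabilizing for all weights of orders $r,r'$ if and only if $r\le2$ (Theorem 8).

So the rapid decay that makes the regulator easy to compute can make the compensator unstable. The cause is a relative of the spillover described by Balas [3]. An estimation error in a high mode reaches the low modes of the filter through the sensor. The regulator returns it to the actuator with a gain of about $KH/\omega$, at the frequency of that same mode. The plant resonates, and a rapidly decaying weight supplies too little damping to limit the response.

We also show that the first statement can fail when the density of modes is unbounded, and that it does fail for a generic rectangular plate. We do not treat the aerodynamic model of [13] or finite dimensional truncations of the compensator.

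## II. Dynamical System

The deflection $w$ and twist $\theta$ of the beam satisfy
$$M\begin{bmatrix}w_{tt}\\ \theta_{tt}\end{bmatrix}=\begin{bmatrix}-EI\,w_{yyyy}\\ GJ\,\theta_{yy}\end{bmatrix},\qquad M=\begin{bmatrix}\mu&-S_y\\-S_y&I_y\end{bmatrix}>0\tag{1}$$
on $0<y<L$, where $EI,GJ>0$. At the root $w=0$, $w_{yy}=B_1u_1$ and $\theta_y=B_2u_2$, with $B_1B_2\ne0$. At the tip $w_{yy}=w_{yyy}=\theta_y=0$. The measurement is $\psi=(w_t,\theta_t)$ at the tip.

Let $\phi=(f,g)$ be a real mode of frequency $\omega\geq0$ with $\int\phi^TM\phi\,dy=1$. Its amplitude obeys
$$\ddot\zeta+\omega^2\zeta=-EI\,B_1f'(0)u_1-GJ\,B_2\,g(0)u_2$$
and it contributes $\phi(L)\dot\zeta$ to $\psi$. If $\omega>0$ we use the two coordinates $(\dot\zeta\pm i\omega\zeta)/\sqrt2$. The rigid modes are spanned by $(y,0)$ and $(0,1)$. Velocity sensors cannot detect a rigid displacement, so for these modes we keep only $\dot\zeta$. The squared norm of the resulting state is twice the energy.

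This puts the beam in the form
$$\dot z=Az+Bu,\qquad \psi=Cz\tag{2}$$
on $X=\ell^2$, where $Ae_n=i\omega_ne_n$ and $|\omega_n|\to\infty$. We study all such systems with finitely many inputs and outputs. Let $b_n$ be the rows of $B$ and $c_n$ the columns of $C$. We write $\langle\omega\rangle=(1+\omega^2)^{1/2}$, and $\lesssim$ denotes inequality up to a constant. Our assumptions are these.

- **(A1)** The number of $\omega_n$ in an interval of length one is bounded.
- **(A2)** $|b_n|\lesssim\langle\omega_n\rangle^{1/2}$, $\ \sum|b_n|^2\langle\omega_n\rangle^{-2}<\infty$ and $|c_n|\lesssim1$.
- **(A3)** $B^*e\ne0$ and $Ce\ne0$ for every eigenvector $e$ of $A$.

The regulator minimizes
$$J(x,u)=\int_0^\infty\langle Qz,z\rangle+|u|^2\,dt,\qquad z(0)=x.$$
A positive definite control weight can be absorbed into $B$.

Let $\Lambda e_n=\langle\omega_n\rangle e_n$, and let $\Pi_\tau$ be the projection on the modes with $|\omega_n-\tau|\le2$. We say that $Q\geq0$ has *order* $r$ if
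$$Q\lesssim\Lambda^{-r},\qquad \Pi_\tau Q\Pi_\tau\gtrsim\langle\tau\rangle^{-r}\Pi_\tau\quad\text{for all real }\tau.$$
For example $\Lambda^{-r}$ has order $r$, but $Q$ need not be diagonal. Order $0$ would penalize the energy. Order $2$ penalizes the mean square elastic displacement.

We call an operator *stable* if it generates a strongly continuous semigroup all of whose orbits tend to zero. Such a semigroup is bounded. A property is *generic* if it holds on a countable intersection of dense open sets.

Throughout, $s=\sigma+i\omega$ with $\sigma>0$, and
$$R(s)=(s-A)^{-1},\qquad R_n(s)=(s-i\omega_n)^{-1}.$$
We use two known facts.

**(F1)** (Gomilko [11], Shi and Feng [17].) Let a closed, densely defined operator on a Hilbert space have resolvent $F(s)$ for all $\sigma>0$. It generates a bounded semigroup if and only if, uniformly in $\sigma>0$,
$$\sigma\int_{-\infty}^\infty\|F(s)x\|^2+\|F(s)^*x\|^2\,d\omega\lesssim\|x\|^2.\tag{3}$$

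**(F2)** (Arendt and Batty [1], Lyubich and Vũ [14].) The generator of a bounded semigroup with compact resolvent is stable if it has no imaginary eigenvalue.

## III. Fourier Analysis

**Lemma 1:** The beam (1) satisfies (A1)–(A3). Moreover there is a sequence of modes along which
$$\omega_n^{-1/2}b_n\to(b_\infty,0),\qquad c_n\to c_\infty,$$
where $b_\infty\ne0$ and $c_\infty\ne0$.

**Proof:** We begin with (A1). Replace the boundary conditions by $w=w_{yy}=\theta=0$ at both ends. The modes become constant vectors times $\sin\xi y$ with $\xi=j\pi/L$, and
$$(EI\xi^4-\mu\omega^2)(GJ\xi^2-I_y\omega^2)=S_y^2\omega^4.\tag{4}$$
The two positive roots are
$$\omega=\sqrt{GJ/I_y}\;\xi+O(\xi^{-1}),\qquad \omega=\xi^2/\varkappa+O(1),$$
where $\varkappa^2=\det M/(EI\,I_y)$. These frequencies satisfy (A1). The two boundary value problems are self-adjoint and agree on a subspace of finite codimension in each domain. So their numbers of eigenvalues in any bounded interval differ by at most a fixed constant. This proves (A1).

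Next let $\phi=(f,g)$ be a normalized mode with $\omega>0$. Differentiation shows that
$$\mathcal E=\omega^2\phi^TM\phi+GJ\,g'^2+EI(f''^2-2f'f''')$$
does not depend on $y$. Integration gives
$$L\mathcal E=\omega^2+GJ\int g'^2+3EI\int f''^2,$$
which lies between $2\omega^2$ and $4\omega^2$. At the tip $\mathcal E=\omega^2\phi^TM\phi$, so $|\phi(L)|$ is bounded above and below. At the root $\mathcal E=\omega^2I_yg^2-2EIf'f'''$, so $f'(0)$ and $g(0)$ cannot both vanish. The rigid modes are checked directly. This proves (A3) and the bound on $c_n$.

The series in (A2) converges because $f'(0)$ and $g(0)$ are bounded functionals on the form domain, which is a closed subspace of $H^2\times H^1$.

To bound $b_n$ we solve (4) for $\xi$ when $\omega$ is large. The roots are $\pm\nu$, $\pm i\tilde\nu$ and $\pm\gamma$. Here $\nu^2$ and $\tilde\nu^2$ equal $\varkappa\omega+O(1)$, and $\gamma$ is comparable to $\omega$. Hence
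$$f=a_1\cos\nu y+a_2\sin\nu y+a_3e^{-\tilde\nu y}+a_4e^{-\tilde\nu(L-y)}+\eta\,\vartheta(y),$$
where $\vartheta=a_5\cos\gamma y+a_6\sin\gamma y$ and $\eta=O(\omega^{-2})$. The function $g$ is $\vartheta$ plus bounded multiples of the first four terms.

Let $a=\max|a_j|$. The conditions on $g$ give $\vartheta'=O(a\omega^{1/2})$ at both ends. The four conditions on $f$ then give
$$a_1,\quad a_3,\quad a_4-a_2\sin\nu L,\quad a_4-a_2\cos\nu L\;=\;O(a/\omega).\tag{5}$$
The exponentials have $L^2$ norm $o(1)$. Therefore $|a_2|\lesssim\|f\|+o(a)$ and $|a_5|+|a_6|\lesssim\|g\|+|a_2|+o(a)$, so $a\lesssim1$. It follows that
$$g(0)=O(1),\qquad f'(0)=\nu a_2+O(\omega^{-1/2}).$$
This completes (A2).

For the last assertion it is enough to show that $f'(0)$ is not $o(\omega^{1/2})$. Suppose that it is, and let $\Omega_j=((j+\frac14)\pi/L)^2/\varkappa$. If the distance from $\omega$ to every $\Omega_j$ exceeds a large constant, then $|\sin\nu L-\cos\nu L|\gtrsim\omega^{-1/2}$, and (5) gives $f'(0)=O(1)$.

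By (A1), the modes whose frequencies are nearest to $\Omega_j$ consist of $O(j)$ modes of this kind and $O(1)$ others. So the sum of $f'(0)^2$ over them is $o(j^2)$. Summing over all modes,
$$\sum\frac{f'(0)^2}{\omega^2+T^2}=o(T^{-1/2})\quad\text{as }T\to\infty.$$
On the other hand, the Cauchy–Schwarz inequality shows that this sum is at least
$$\frac{v'(0)^2}{EI\|v''\|^2+\mu T^2\|v\|^2}$$
for any nonzero $v\in H^2$ with $v(0)=0$. Take $v(y)=\chi(\sqrt Ty)$, where $\chi$ is smooth with compact support, $\chi(0)=0$ and $\chi'(0)=1$. The quotient is then a positive multiple of $T^{-1/2}$, a contradiction. **QED**

## IV. The Optimal Gain

The optimal cost need not be finite for every state. Nevertheless the optimal gain is always bounded, and its size on each mode can be found exactly.

For a bounded gain $K$ let $k_n=Ke_n$, and let $A_K=A-BK$ on $\{x\in X:Ax-BKx\in X\}$. By (A2) the operator $R(s)B$ maps into $X$. Put $W=I+KRB$. Wherever $W$ is invertible, the resolvent of $A_K$ is
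$$R_K=R-NKR,\qquad N=RBW^{-1}.\tag{6}$$
The feedback $u=-Kz$ then has Laplace transform $-KR_Kx$. Since $(s-A+BK)N(s)=B$, we also have
$$R_K(s)N(s_0)=\frac{N(s_0)-N(s)}{s-s_0}.\tag{7}$$

**Theorem 1:** Assume one of the following.

(i) (A1)–(A3) hold and $0\le Q\lesssim\Lambda^{-r}$ with $r>1$.

(ii) $B$ is bounded, $B^*e\ne0$ for every eigenvector $e$ of $A$, and $Q\geq0$ has finite trace.

Then there is a bounded $K$ such that
$$|Ke|^2=\langle Qe,e\rangle\quad\text{for every eigenvector }e\text{ of }A,\tag{8}$$
$$|W(s)v|^2\geq|v|^2+\|Q^{1/2}R(s)Bv\|^2\quad\text{for all }v\text{ and }\sigma>0,\tag{9}$$
and $-KR_Kx$ is the transform of the optimal control for every $x$ of finite cost. These states are dense, and the last property determines $K$.

**Proof:** In case (i) let $B_p$ retain the first $p$ rows of $B$. In case (ii) let $B_p=B$. In case (i) the function $\Lambda^{-r/2}RB$ is bounded on each line $\sigma=\epsilon>0$, so $J$ is well defined. In both cases $Q^{1/2}R(B-B_p)\to0$ uniformly on that line. In case (i) these facts follow from (A1) and $\langle\omega_n\rangle^{-r}|b_n|^2\to0$.

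Replace $B$ by $B_p$ and discount the cost by $e^{-2\epsilon t}$. Since $A-\epsilon$ is exponentially stable, the standard theory [7] gives a bounded optimal cost $P\geq0$ and gain $K'=B_p^*P$ with
$$2\,\mathrm{Re}\langle Px,(A-\epsilon)x\rangle+\langle Qx,x\rangle=|K'x|^2,\qquad x\in D(A).\tag{10}$$
For an eigenvector this gives $|K'e|^2\le\langle Qe,e\rangle$. For $x=R(s)B_pv$ it gives Kalman's identity [12],
$$|v+K'x|^2=|v|^2+\langle Qx,x\rangle+2(\sigma-\epsilon)\langle Px,x\rangle.\tag{11}$$

Because $Q$ has finite trace, the gains $K'$ lie in a norm compact set. Let $p\to\infty$ and then $\epsilon\to0$ along subsequences. The limit $K$ satisfies (9) and $|Ke|^2\le\langle Qe,e\rangle$.

Let $E$ be the projection on an eigenspace of $A$. Multiply (9) by $\sigma^2$ and let $s$ tend horizontally to the eigenvalue. This gives $|KEBv|^2\geq\langle QEBv,EBv\rangle$. Since $EB$ maps onto the eigenspace, (8) follows.

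The closed loop resolvents converge at each $s$. So Plancherel's theorem and Fatou's lemma give, for every $\sigma>0$ and every control $u$,
$$\frac1{2\pi}\int\|Q^{1/2}R_Kx\|^2+|KR_Kx|^2\,d\omega\le\limsup_{\epsilon\to0}\,\limsup_{p\to\infty}\,\langle Px,x\rangle\le J(x,u).\tag{12}$$
The supremum of the left side over $\sigma$ is the cost of the control with transform $-KR_Kx$. Hence this control is optimal.

By (9) the functions $Q^{1/2}N$ and $KN=I-W^{-1}$ are bounded. So (7) shows that each state $N(s_0)v$ has finite cost. If $x$ is orthogonal to all of these, then the meromorphic functions $\langle R(s)Bv,x\rangle$ vanish. Their residues give $B^*Ex=0$ for each $E$, so $x=0$. Thus the states $N(s_0)v$ span a dense subspace.

Finally, the optimal control is unique by strict convexity, and $Kx=\lim sKR_K(s)x$ as $s\to+\infty$. So $K$ is unique. **QED**

We shall also need the limit of expensive control, a form of the low authority approximation [2].

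**Lemma 2:** In the setting of Theorem 1, let $K^{(\lambda)}$ be the gain for the weight $\lambda Q$. As $\lambda\to0$, $K^{(\lambda)}/\sqrt\lambda$ converges in norm to the operator $K^0$ determined on each eigenspace by
$$K^0EB=(B^*EQEB)^{1/2}.$$

**Proof:** By (8) these operators lie in a compact set. Let $K^0$ be a limit point and put $D=K^0EB$. Then $D^*D=B^*EQEB$. In (9) take $s$ to be the eigenvalue plus $\sqrt\lambda\,\zeta$, with $\mathrm{Re}\,\zeta>0$. In the limit
$$|v+Dv/\zeta|^2\geq|v|^2+|Dv/\zeta|^2.$$
So $\mathrm{Re}(v^*Dv/\zeta)\geq0$ for all such $\zeta$, which forces $D\geq0$. **QED**

## V. Stability of the Regulator

Bending and torsion frequencies can be arbitrarily close, so we cannot treat the modes one at a time. The key is that (8) limits what a mode puts into the control, while (9) limits what the control puts into a mode. For neighboring modes the two bounds cancel.

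**Lemma 3:** Assume (A1) and (A2), let $r>1$, and let $\tau_l$ be any real sequence that satisfies (A1). Then the matrix
$$m_{nl}=\mathbf 1_{\{|\omega_n-\tau_l|\le2\}}+\frac{|b_n|\langle\tau_l\rangle^{-r/2}}{\langle\omega_n-\tau_l\rangle}$$
is bounded on $\ell^2$.

**Proof:** The first term has bounded row and column sums. Where $|\omega_n-\tau_l|\geq|\omega_n|/2$, the second term is at most $2|b_n|\langle\omega_n\rangle^{-1}\langle\tau_l\rangle^{-r/2}$, which is square summable in $n$ and $l$. Elsewhere $|\tau_l|\geq|\omega_n|/2$, and the second term is
$$\lesssim\frac{\langle\omega_n\rangle^{(1-r)/2}}{\langle\omega_n-\tau_l\rangle}\le\langle\omega_n-\tau_l\rangle^{-(1+r)/2}.$$
This also has bounded row and column sums. **QED**

**Theorem 2:** Assume (A1)–(A3) and let $Q$ have order $r>1$. Then the optimal $A_K$ is stable and has compact resolvent.

**Proof:** Let $N_n=R_nb_nW^{-1}$ be the rows of $N$. We claim that
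$$|N_n|\le|b_n||R_n|,\qquad |N_n|\lesssim\langle\omega_n\rangle^{r/2}.\tag{13}$$
By (9) we have $\|W^{-1}\|\le1$ and $\|Q^{1/2}N\|\le1$. This gives the first bound, and it gives the second when $|\omega_n-\omega|>2$. Also
$$\|Q^{1/2}(I-\Pi_\omega)N\|^2\lesssim\sum_{|\omega_l-\omega|>2}\frac{\langle\omega_l\rangle^{1-r}}{|\omega_l-\omega|^2}\lesssim1.$$
Hence $\|Q^{1/2}\Pi_\omega N\|\lesssim1$, and so $\|\Pi_\omega N\|\lesssim\langle\omega\rangle^{r/2}$. This proves (13).

The entries of $F=NKR$ are $F_{nl}=N_nk_lR_l$, and $|k_l|\lesssim\langle\omega_l\rangle^{-r/2}$ by (8). If $|\omega_n-\omega_l|\le2$, the second bound in (13) gives $|F_{nl}|\lesssim|R_l|$. Otherwise we use the first bound and
$$|R_nR_l|\le\frac{|R_n|+|R_l|}{|\omega_n-\omega_l|}.$$
In both cases, with $\tau_l=\omega_l$ in Lemma 3,
$$|F_{nl}|\lesssim m_{nl}\,(|R_n|+|R_l|).\tag{14}$$
Since $\sigma\int|R_n|^2d\omega=\pi$, Minkowski's inequality yields
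$$\sigma\int\|Fx\|^2d\omega\lesssim\sum_n\Big(\sum_lm_{nl}|x_l|\Big)^2\lesssim\|x\|^2.$$
The same holds for $F^*$. So $R_K=R-F$ satisfies (3).

The domain of $A_K$ is dense because $sR_K(s)x\to x$ as $s\to+\infty$. By (F1), $A_K$ generates a bounded semigroup. By (6) its resolvent is compact.

Suppose $i\omega_0$ is an eigenvalue of $A_K$. Then the adjoint has an eigenvector $x'$ with
$$\langle R_K(s)x,x'\rangle=\frac{\langle x,x'\rangle}{s-i\omega_0}.$$
By (13), $N(s)$ stays bounded as $s\to i\omega_0$. So (7) shows that $x'$ is orthogonal to every $N(s_0)v$. These span a dense subspace, a contradiction. Now apply (F2). **QED**

## VI. Examples of Unstable Regulators

Assumption (A1) cannot simply be dropped. Consider case (ii) of Theorem 1 with one input and $Q=\mathrm{diag}(q_n)$. If the closed loop semigroup is bounded, then $\sigma\|R_K\|\lesssim1$. The operator $NKR$ has rank one, so (6) and (8) give
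$$\frac{\sigma\,\|RB\|\,\big(\sum q_n|R_n|^2\big)^{1/2}}{|W|}\lesssim1.\tag{15}$$
If (15) fails, the uniform boundedness principle gives an orbit of unbounded energy.

Our first example has finite optimal cost for every state. For each $j\geq1$ put $\delta_j=8^{-j}$, and take $j$ modes with frequencies $j+p\delta_j/j$, $0\le p<j$. Give each of them the weight $q_n=16^{-j}$. Let $b_n=2^{-j}$ when $p=0$ and $b_n=2^{-j}/j$ otherwise.

The sum of $|k_nb_n|$ over this cluster is at most $2\delta_j$. So at $s=\delta_j+ij$ we have $|W|\le4$, and the left side of (15) is at least $\sqrt{j/32}$. Thus the closed loop semigroup is unbounded.

On the other hand, polarizing (10) gives $|P_{ln}|\le\sqrt{q_lq_n}/|\omega_n-\omega_l|$ for $l\ne n$. Since $K'=B^*P$, a mode in the $j$th cluster satisfies
$$b_nP_{nn}\le\sqrt{q_n}\Big(1+\sum_{l\ne n}\frac{\sqrt{q_l}\,b_l}{|\omega_n-\omega_l|}\Big)\le(2j+2)4^{-j}.$$
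The traces of the operators $P$ are therefore bounded. By (12) the optimal cost is $\lesssim\|x\|^2$. So an optimal trajectory of finite cost can have unbounded energy.

Our second example is a simply supported rectangular plate. After scaling to a fixed square, its frequencies are $\pm(j^2+ak^2)$ for $j,k\geq1$, where $a$ is the square of the aspect ratio.

**Theorem 3:** Let the plate be driven by one force whose profile is a fixed square integrable function with no vanishing sine coefficient. Let $Q=\Lambda^{-r}$ with $r>1$. For generic $a>0$ every mode is controllable, but the optimal feedback has orbits of unbounded energy.

**Proof:** For irrational $a$ the frequencies are simple, so Theorem 1 applies. For any $a$ put $d_n=\sqrt{q_n}|b_n|$ and
$$\Phi(\omega)=1+\sum\frac{d_n^2}{(\omega-\omega_n)^2}.$$
The integral of $\log(1+d_n^2/(\omega-\omega_n)^2)$ is $2\pi d_n$, and $\sum d_n$ converges locally uniformly in $a$. For nonnegative numbers,
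$$\Big|\log\frac{1+\sum x_n}{1+\sum y_n}\Big|\le\sum\Big|\log\frac{1+x_n}{1+y_n}\Big|.$$
Hence $\log\Phi$ depends continuously on $a$ in $L^1$. Let $U(s)$ be its Poisson integral.

By (11), the bounded analytic function $1+K'RB$ has squared modulus at most $\Phi$ on the line $\sigma=\epsilon$. Letting $\epsilon\to0$ gives $|W|\le e^{U/2}$. So for irrational $a$ the left side of (15) is at least
$$\Psi(a,s)=\sigma\,\|RB\|\,\Big(\sum q_n|R_n|^2\Big)^{1/2}e^{-U(s)/2}.$$
For fixed $s$ this function is defined and continuous for all $a>0$.

Suppose $\omega_0$ has multiplicity $p$, projection $E$ and weight $q$. Then $(\omega-\omega_0)^2\Phi(\omega)\to q\|EB\|^2$ as $\omega\to\omega_0$. The Poisson integral of $\log|\omega-\omega_0|$ is $\log|s-i\omega_0|$. It follows that
$$\Psi(a,\sigma+i\omega_0)\to\sqrt p\quad\text{as }\sigma\to0.$$

If $a$ is rational, the ellipse $x^2+ay^2=1$ has infinitely many rational points. Clearing denominators shows that the multiplicities are unbounded. So for each integer $p$ the open set $\{a:\sup_s\Psi(a,s)>p\}$ contains the positive rationals. At the irrational points of the intersection of these sets, (15) fails. **QED**

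## VII. Kalman Filter

We return to (A1)–(A3). Let the driving noise have covariance $V$, and normalize the sensor noise to the identity. As in [13], the filter comes from a dual regulator. Its gain $H$ is the adjoint of the optimal gain for $(A^*,C^*,V)$.

If $V$ has order $r'>1$, then (8) shows that the rows of $H$ satisfy $|h_n|\lesssim\langle\omega_n\rangle^{-r'/2}$. Theorem 2 and (F2) show that $A_H=A-HC$ is stable.

More generally, let $H$ be any bounded gain for which $A_H$ is stable, and let $R_H$ be its resolvent. The compensator is
$$\dot{\hat z}=A\hat z+Bu+H(\psi-C\hat z),\qquad u=-K\hat z.$$
In terms of the error $\tilde z=z-\hat z$, the closed loop without noise is
$$\dot{\hat z}=A_K\hat z+HC\tilde z,\qquad \dot{\tilde z}=A_H\tilde z.\tag{16}$$

By (A1), (A2) and the upper Ingham inequality, $\int_0^1|Ce^{tA}x|^2dt\lesssim\|x\|^2$. This estimate persists when $A$ is replaced by $A_H$ [18, Theorem 5.4.2]. Since $e^{tA_H}$ is bounded,
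$$\sigma\int|CR_Hx|^2d\omega\lesssim\|x\|^2\quad(\sigma\le1),\qquad \|CR_H(1+i\omega)\|\lesssim1.\tag{17}$$

If $A_K$ is also stable, then (16) defines a semigroup on $X\times X$ of norm $O(1+t)$. Its resolvent is compact, and all its eigenvalues are in the open left half plane. By (F2), it is stable if and only if it is bounded.

The off diagonal block of its resolvent is
$$R_KHCR_H=R_K-R_H+NKR_H.\tag{18}$$
To check this identity, note that $y=R_Hx$ solves $(s-A+BK)y=x-HCy+BKy$.

We write $KA^jH=\sum(i\omega_n)^jk_nh_n$ when the series converges absolutely.

**Theorem 4:** Assume (A1)–(A3). Let $K$ be optimal for a weight of order $r>1$, and let $H$ be any bounded gain with $A_H$ stable. The closed loop is stable in each of these cases.

(a) $r\le2$.

(b) $r>2$, $|h_n|\lesssim\langle\omega_n\rangle^{-r/2}$, and $KA^jH=0$ for all integers $0\le j<r/2-1$.

**Proof:** We verify (3) for the closed loop. For $\sigma\geq1$ it follows from the linear growth bound and Plancherel's theorem. By (18), it remains to verify it for $NKR_H$ when $\sigma\le1$.

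Let $\tau$ be the integer with $\tau\le\omega<\tau+1$. Write $\Pi=\Pi_\tau$ and $\Pi'=I-\Pi$. On the range of $\Pi'$ we have $|R_l|\lesssim\langle\omega_l-\tau\rangle^{-1}$. We first show that
$$\|K\Pi'RH\|\lesssim\langle\tau\rangle^{-r/2}.\tag{19}$$

In case (a) the left side is $\lesssim\sum|k_l||h_l|/\langle\omega_l-\tau\rangle$. The terms with $|\omega_l-\tau|\geq|\tau|/2$ contribute $O(\langle\tau\rangle^{-1})$, which suffices because $r\le2$. In the other terms $|k_l|\lesssim\langle\tau\rangle^{-r/2}$, and the Cauchy–Schwarz inequality bounds what remains.

In case (b) we may suppose that $|\tau|$ is large. Let $p$ be the integer with $r/2-1\le p<r/2$, and use
$$R=\sum_{j<p}s^{-j-1}A^j+s^{-p}A^pR.\tag{20}$$
For $j<p$ we have $K\Pi'A^jH=-K\Pi A^jH=O(|\tau|^{j-r})$. So the sum contributes $O(|\tau|^{-r-1})$. Since $p-r<-r/2<-1$, the last term contributes
$$\lesssim|\tau|^{-p}\sum\frac{\langle\omega_l\rangle^{-r/2}}{\langle\omega_l-\tau\rangle}\lesssim|\tau|^{-p-1}.$$
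This proves (19).

Now $R_H=R-RHCR_H$, so
$$NKR_H=NK\Pi'R+\langle\tau\rangle^{-r/2}NZ,\tag{21}$$
where
$$Z=\langle\tau\rangle^{r/2}\big(K\Pi R_H-K\Pi'RH\,CR_H\big).$$
The entries of the first term in (21) obey (14), so that term satisfies (3).

By (A1), (8) and (19),
$$|Zx|\lesssim\|\Pi R_Hx\|+|CR_Hx|.\tag{22}$$
Let $v_\tau(x)$ be the supremum of $\langle\tau\rangle^{-r/2}|N(s)^*x|$ over $\sigma\le1$ and $\tau\le\omega<\tau+1$. By (13) we have $v_\tau(x)\lesssim\sum_nm_{n\tau}|x_n|$, where $m$ is the matrix of Lemma 3 for the sequence of integers. Hence
$$\sum_\tau v_\tau(x)^2\lesssim\|x\|^2.\tag{23}$$
In particular $\langle\tau\rangle^{-r/2}\|N\|\lesssim1$. So the first half of (3) for the second term in (21) follows from (17), (22) and the boundedness of $e^{tA_H}$.

The adjoint of this term applied to $x$ has norm at most $\|Z\|\,v_\tau(x)$. By (22) and (23), it is enough to show that
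$$\sigma\int_\tau^{\tau+1}\|\Pi R_H\|^2+\|CR_H\|^2\,d\omega\lesssim1.$$
For the first summand, apply (3) for $R_H^*$ to each of the boundedly many modes in the range of $\Pi$. For the second, put $s_\tau=1+i\tau$ and write
$$CR_H(s)=CR_H(s_\tau)\big(I+(s_\tau-s)R_H(s)\big).$$
Then apply (3) for $R_H^*$ to the finitely many columns of $(CR_H(s_\tau))^*$. Their norms are bounded by (17).

So the closed loop is bounded by (F1), and hence stable. **QED**

## VIII. Failure of the Separation Principle

The next theorem does not require either gain to be optimal.

**Theorem 5:** Assume (A1) and (A2), and let $|b_n|\lesssim\langle\omega_n\rangle^\beta$ with $0\le\beta\le\frac12$. Suppose that $A_K$ and $A_H$ are stable and that
$$|k_n|\lesssim\langle\omega_n\rangle^{-r/2},\qquad |h_n|\lesssim\langle\omega_n\rangle^{-r'/2},\qquad r,r'>1.$$
Put $\kappa_0=\min(r/2-\beta,\ r'/2)$. Let $j\geq0$ be an integer with $j+1-\beta<\kappa_0$. Suppose that $KA^pH=0$ for $0\le p<j$, and that
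$$|b_n\,KA^jH\,c_n|\gtrsim\langle\omega_n\rangle^\beta\tag{24}$$
for infinitely many $n$. Let
$$0\le\alpha<1-\frac{j+1-\beta}{\kappa_0}.$$
If the compensator starts from $\hat z(0)=0$, then for generic $z(0)\in X$ the plant state satisfies
$$\limsup_{t\to\infty}t^{-\alpha}\|z(t)\|=\infty.$$

**Proof:** Choose $\kappa<\kappa_0$ with $\kappa(1-\alpha)>j+1-\beta$. Let $n$ run through the modes in (24), and take $s=\sigma+i\omega_n$ with $\sigma=|\omega_n|^{-\kappa}$.

If $|g_l|\lesssim\langle\omega_l\rangle^{-\kappa_0}$, then (A1) gives
$$\Big|\sum g_lR_l(s)\Big|\lesssim|\omega_n|^{\kappa-\kappa_0}+\sum_l\frac{\langle\omega_l\rangle^{-\kappa_0}}{\langle\omega_l-\omega_n\rangle}\longrightarrow0.$$
The matrices $KRB$ and $CRH$ are series of this kind. So is $KA^{j+1}RH$, because $j+1<r/2$. Therefore $W\to I$ and $\widetilde W=I+CRH\to I$, while (20) gives
$$KRH=s^{-j-1}\big(KA^jH+o(1)\big).$$

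Write $z(t)=S(t)z(0)$. By (16) and (18), the Laplace transform of $S$ at this point is
$$R_K+NKR_H=R-RB\,W^{-1}(KRH)\widetilde W^{-1}CR.$$
Here we used $R_H=R-RH\widetilde W^{-1}CR$. The $(n,n)$ entry of the transform is
$$\frac1\sigma-\frac{b_nKA^jHc_n+o(|\omega_n|^\beta)}{\sigma^2s^{j+1}}.$$
Since $\kappa>j+1-\beta$, its modulus is $\gtrsim\sigma^{-2}|\omega_n|^{\beta-j-1}$.

If $\|S(t)\|\lesssim(1+t)^\alpha$, the same entry is $O(\sigma^{-1-\alpha})$. This would give $\kappa(1-\alpha)\le j+1-\beta$, contrary to the choice of $\kappa$. So the operators $(1+t)^{-\alpha}S(t)$ are not uniformly bounded. The Banach–Steinhaus theorem finishes the proof. **QED**

For one actuator and one sensor, Theorems 4 and 5 meet exactly.

**Theorem 6:** Let (2) have one input and one output. Assume (A1) and (A3), and suppose $|b_n|$ and $|c_n|$ are bounded above and below by positive constants. Let $Q$ and $V$ have orders $r,r'>1$, and put $\rho=\min(r,r')$. The LQG closed loop is stable if and only if
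$$KA^jH=0\quad\text{for all integers }0\le j<\rho/2-1.\tag{25}$$
If (25) fails and the filter starts from zero, then the energy of the plant is unbounded for generic initial states.

**Proof:** If (25) fails, apply Theorem 5 with $\beta=0$ and the least $j$ for which $KA^jH\ne0$.

If (25) holds and $r\le r'$, apply Theorem 4. If (25) holds and $r'<r$, apply the proof of Theorem 4 to the dual plant $(A^*,C^*,B^*)$, with regulator gain $H^*$ and observer gain $K^*$. For this plant the function $NKR_H$, evaluated at $\bar s$, is the adjoint of the original $R_KHCR_H$ at $s$. Since (3) is unchanged by taking adjoints, the original closed loop is bounded and hence stable. **QED**

Notice that (25) is vacuous when $\rho\le2$. As the weights decay faster it imposes more and more conditions.

For exponential decay the conditions cannot be met. That is, for a plant as in Theorem 6, no gains with $|k_n|+|h_n|\lesssim e^{-\epsilon|\omega_n|}$ give a stable closed loop, whether they are optimal or not. If they did, then $A_K$ and $A_H$ would be stable, and Theorem 5 would force every $KA^jH$ to vanish. The real analytic function $\sum k_nh_ne^{i\omega_nt}$ would then be zero, and so would each $k_nh_n$. But then $i\omega_n$ is an eigenvalue of $A_K$ or $A_H$.

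## IX. The Rod and the Beam

When $S_y=0$, the torsion part of (1) is a rod with a torque at its root and a rate sensor at its tip. Its frequencies are $\omega_n=n\omega_1$ for $n\in\mathbb Z$. The coefficients $b_n$ and $(-1)^nc_n$ are nonzero real constants.

**Theorem 7:** For the rod let $Q=\lambda\Lambda^{-r}$ and $V=\lambda'\Lambda^{-r'}$, with $\lambda,\lambda'>0$ and $r,r'>1$.

(a) If $\min(r,r')\le2$, the LQG closed loop is stable.

(b) If $\min(r,r')>2$, it has orbits of unbounded plant energy whenever $\lambda$ and $\lambda'$ are small enough. For each $\lambda$ outside a countable set, it has such orbits for all but countably many $\lambda'$.

**Proof:** By Theorem 6 we need only show that $KH\ne0$ in the situations of (b). As $\lambda,\lambda'\to0$, Lemma 2 gives
$$\frac{KH}{\sqrt{\lambda\lambda'}}\to\pm\sum_{n\in\mathbb Z}(-1)^n(1+n^2\omega_1^2)^{-(r+r')/4}.$$
The function $(1+x^2)^{-(r+r')/4}$ is a positive mixture of the Gaussians $e^{-tx^2}$. By Poisson summation, $\sum(-1)^ne^{-tn^2}>0$ for every $t>0$. So the limit is not zero.

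It remains to show that $KH$ is real analytic in each of $\lambda$ and $\lambda'$ separately. Fix $H$. In the approximating problem of Theorem 1, write the discounted output $e^{-\epsilon t}\Lambda^{-r/2}z$ as $y_x+\mathcal G(e^{-\epsilon t}u)$. Here $y_x$ is the free response and $\mathcal G$ is bounded between $L^2$ spaces. Least squares gives
$$\langle Px,x'\rangle=\langle\lambda(I+\lambda\mathcal G\mathcal G^*)^{-1}y_x,y_{x'}\rangle.$$
Thus $K'H=\langle PH,B_p\rangle$ is analytic for $\mathrm{Re}\,\lambda>0$. There $|\lambda(1+t)/(1+\lambda t)|\le1+|\lambda|$ for all $t\geq0$, so
$$|K'H|\le(1+|\lambda|)\,\langle P_1H,H\rangle^{1/2}\langle P_1B_p,B_p\rangle^{1/2},$$
where $P_1$ is the cost at $\lambda=1$.

The quantity $\langle P_1B_p,B_p\rangle$ is $K'B_p$ at $\lambda=1$, so it is $\lesssim\sum\langle\omega_n\rangle^{-r/2}<\infty$. The exponentials $e^{in\omega_1t}$ are orthogonal over a period, so every state of the rod can be steered to zero at finite cost. By (12), $\langle P_1H,H\rangle$ also stays bounded in the limit.

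Montel's theorem and the uniqueness of $K$ now show that $KH$ is analytic in $\lambda$. The dual argument applies to $\lambda'$. Fixing one small $\lambda'$ shows that $KH\neq0$ there for all but countably many $\lambda$. For each such $\lambda$, the zeros in $\lambda'$ are countable. **QED**

Finally we answer the question for the whole beam, with arbitrary inertial coupling. Unlike the rod, its threshold does not depend on the order of the noise.

**Theorem 8:** For the beam (1), let $Q$ and $V$ have orders $r,r'>1$. Then the regulator and the Kalman filter are stable, and every closed loop eigenvalue is in the open left half plane. Moreover:

(a) If $r\le2$, the LQG closed loop is stable.

(b) Suppose $r>2$ and the first entry of $KHc_\infty$ is not zero. Let $0\le\alpha<1-1/\min(r-1,r')$. If the filter starts from zero, then for generic initial states of finite energy
$$\limsup_{t\to\infty}t^{-\alpha}\|z(t)\|=\infty.$$

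(c) For every $r>2$ and $r'>1$, there are weights of these orders to which (b) applies.

**Proof:** The first assertions and (a) follow from Lemma 1 and Theorems 2 and 4. For (b), apply Theorem 5 with $\beta=\frac12$ and $j=0$. Then $\kappa_0=\frac12\min(r-1,r')>\frac12$, and (24) holds along the sequence of Lemma 1.

For (c), let $E$ be the projection on the two rigid velocities. By (A3), $EB$ and $CE$ are isomorphisms between $\mathbb C^2$ and the range of $E$. Since $c_\infty\ne0$, we can choose a real positive definite matrix $D$ such that the first entry of $D(CEB)^{-1}c_\infty$ is not zero.

Define $Q$ and $V$ on the range of $E$ by
$$B^*EQEB=D^2,\qquad CEVEC^*=I.$$
On its orthogonal complement let $Q=\epsilon\Lambda^{-r}$ and $V=\epsilon\Lambda^{-r'}$. These weights have the required orders.

For the weights $\lambda Q$ and $\lambda V$, Lemma 2 and (8) give
$$\lim_{\lambda\to0}KH/\lambda=D(CEB)^{-1}+O(\epsilon).$$
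So (b) applies if we take first $\epsilon$ and then $\lambda$ small enough. **QED**

## X. Conclusion

Under (A1)–(A3) and for weights of order greater than one, the regulator and the Kalman filter of an undamped structure are both stable. Joining them is a separate problem, which the location of the poles does not settle. For one actuator and one sensor with modal coefficients bounded above and below, the closed loop is stable exactly when (25) holds.

For the bending and twisting beam, every state weight of order $1<r\le2$ gives a stabilizing LQG compensator. At every higher order there are weights for which the energy is unbounded. A safe choice is the weight $\Lambda^{-2}$, which penalizes the mean square elastic displacement.
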